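# Evaluation complexity of nonnegative polynomial optimization problems over unit spheres

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many evaluations are needed to approximate the maximum over the unit sphere of an $n$-variate form with nonnegative coefficients. Let the degree $d\geqslant3$ be fixed and let evaluations be exact. For approximation bounds $C$ between $n^{-d/4}$ and a small constant multiple of $1/\log\log n$, we show that $C^2n^{d/2}$ function values are necessary and sufficient for randomized algorithms, up to polylogarithmic factors. A point attaining the bound costs $O(n)$ further values. For every $\delta>0$, a constant bound depending on $d$ and $\delta$ is attainable with $O(n^{d/2+\delta})$ values, although the form has order $n^d$ coefficients. These algorithms may take exponential time. We also give a randomized polynomial-time algorithm that finds a point with bound $(1-\varepsilon)n^{-(d-2)/4}$ from $O(\varepsilon^{-4}\log^4n)$ gradients. With polylogarithmically many gradients the exponent $(d-2)/4$ is optimal, and for deterministic algorithms the optimal exponent is $(d-2)/2$. Parallel results hold for biquadratic forms.

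**Keywords** Nonnegative tensor, polynomial optimization, approximation bound, query complexity

**MSC** 90C26, 90C56, 15A69, 68W25

## 1 Introduction

Let $\mathscr T=(t_I)$, $I=(i_1,\dots,i_d)$, be a nonnegative tensor of order $d\geqslant3$ and size $n_1\times\cdots\times n_d$. Its multilinear form and spectral norm are

$$\mathscr Tx^1\cdots x^d=\sum_It_I\,x^1_{i_1}\cdots x^d_{i_d},\qquad \|\mathscr T\|=\max_{\|x^1\|=\cdots=\|x^d\|=1}\mathscr Tx^1\cdots x^d .$$

Let $\mathscr A\geqslant0$ be a symmetric tensor of order $d$ and dimension $n\geqslant2$. Let $\mathscr B=(b_{ijkl})\geqslant0$ have size $n\times n\times m\times m$, with $n\leqslant m$ and $b_{ijkl}=b_{jikl}=b_{ijlk}$. We study the two problems

$$\begin{aligned}&\text{(P1)}\quad \max\ F(x):=\mathscr Ax^d&&\text{s.t. }\|x\|=1,\ x\in\mathbb R^n;\\&\text{(P2)}\quad \max\ G(x,y):=\mathscr Bxxyy&&\text{s.t. }\|x\|=\|y\|=1,\ x\in\mathbb R^n,\ y\in\mathbb R^m.\end{aligned}$$

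Both are NP-hard. As in [17], we distinguish between approximating the optimal value and finding a good point.

**Definition 1.1** Let $g_{\max}$ be the optimal value and let $0<C\leqslant1$. A number in $[Cg_{\max},g_{\max}]$ is a *$C$-bound value*. A feasible point whose objective value lies in this interval is a *$C$-bound solution*.

Polynomial-time bounds of order $n^{-(d-2)/2}$ for (P1) were obtained in [10,18]. Zhang, Zhou, Caccetta, and Alqahtani [17] improved them to $n^{-(d-2)/4}$ for even $d$ and $n^{-(d-1)/4}$ for odd $d$, with an extra factor $d!d^{-d}$ for solutions. They also obtained $n^{-1/2}$ for (P2). Bhattiprolu et al. [4] obtained $\Omega((q/n)^{(d-2)/4})$ in time $n^{O(q)}$ for all $d$, and additive guarantees are given in [3].

The method of [17] has two phases. The first forms $n^{\lfloor(d-1)/2\rfloor}$ matrices by contracting $\mathscr A$ with coordinate vectors and the vector of ones, and it supplies the guarantee. The second is a power iteration, which uses one gradient per step. Neither phase needs the individual coefficients. This suggests the following question.

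> How many values, or gradients, of the objective must an algorithm see in order to guarantee a given bound?

The question matters when evaluation is cheap but the tensor is too large to store, as for $F(x)=\sum_r(u_r^{\mathrm T}x)^d$ with $u_r\geqslant0$.

We know of no earlier work on this question for nonnegative forms. Algebraic identification, as in the noiseless bandit algorithms of [11], uses a number of values proportional to the dimension of the class, here $n^d$. The sparsifier of [15] keeps about $n^{d/2}$ times the stable rank many entries. This can again be $n^d$, since a nonnegative tensor can have stable rank of order $n^{d/2}$ [7]. The scale $n^{d/2}$ is known as the spectral gap threshold of *random* hypergraphs [12], whereas our instances are arbitrary. Query bounds for other tensor problems appear in [13,19].

In our model, an algorithm chooses points adaptively and receives exact values or exact gradients. It computes with real numbers and may sample from explicitly given distributions. A randomized algorithm must succeed with probability at least $2/3$ on each instance. Table 1 summarizes the answer.

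**Table 1** Best attainable bounds, up to factors polylogarithmic in the largest dimension

| information | (P1) | (P2) | Theorems |
|---|---|---|---|
| $q$ values, randomized | $\sqrt q\,n^{-d/4}$ | $\sqrt{q/(nm)}$ | 2.1, 2.2 |
| polylog gradients, randomized | $n^{-(d-2)/4}$ | $n^{-1/2}$ | 3.1, 3.2 |
| polylog gradients, deterministic | $n^{-(d-2)/2}$ | $n^{-1}$ | 3.1, 3.2 |

In the first row, $q$ ranges from a sufficiently large polylogarithm up to $n^{d/2}$ for (P1) and $nm$ for (P2). That row concerns $C$-bound values; a solution costs linearly many additional evaluations.

Thus the bounds of [17] for even $d$ and for (P2) mark the limit of randomized methods that use few gradients, and the older exponent $(d-2)/2$ marks the deterministic limit. Section 2 treats function values. Its algorithm saves evaluations but contains an exhaustive search. Section 3 gives the polynomial-time algorithm, which replaces the polynomially many matrices of [17] by polylogarithmically many gradients. We do not claim a better polynomial-time exponent than [4] for explicitly given tensors.

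We use the following notation. The tensor $\mathscr T$ is $\mathscr A$ or $\mathscr B$, with $m=n$ in (P1) and $d=4$ in (P2). Put

$$K=\sqrt{n_1\cdots n_d},\qquad N=n_1\cdots n_{d-2}=n^{d-2},\qquad \ell=\ln(8m).$$

Then $K=m\sqrt N$, which equals $n^{d/2}$ for (P1) and $nm$ for (P2). Implied constants depend only on $d$. The vector of ones is $e$, and the $e_i$ are coordinate vectors. A *sign vector* has independent uniform $\pm1$ entries. A *contraction* is the vector obtained by inserting given vectors in all modes of $\mathscr T$ but one. By polarization, a value of the multilinear form costs $O(1)$ values of the objective, and a contraction costs $O(1)$ gradients.

## 2 Approximation solutions for (P1) and (P2) from function values

We begin with three auxiliary lemmas. The first is a direct consequence of an inequality of Carlen, Lieb, and Loss [8]: the permanent of a $d\times d$ matrix is at most $d!d^{-d/2}$ times the product of the Euclidean norms of its columns.

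**Lemma 2.1** *From nonnegative unit vectors $x^1,\dots,x^d$ one can compute, without evaluations, a nonnegative feasible point with objective value at least $\mathscr Tx^1\cdots x^d$. In particular, $g_{\max}=\|\mathscr T\|$.*

*Proof* For (P1), put $\bar x_i=(d^{-1}\sum_r(x^r_i)^2)^{1/2}$. This is a unit vector. By symmetry and the permanent inequality,

$$\mathscr Ax^1\cdots x^d=\sum_I\frac{t_I}{d!}\operatorname{per}\big(x^r_{i_j}\big)_{r,j}\leqslant\sum_It_I\,\bar x_{i_1}\cdots\bar x_{i_d}.$$

For (P2), form $\bar x$ from $x^1,x^2$ and $\bar y$ from $x^3,x^4$ in the same way. Then use $x^1_ix^2_j+x^2_ix^1_j\leqslant2\bar x_i\bar x_j$ and its analogue for $\bar y$. Finally, $\|\mathscr T\|$ is attained at nonnegative vectors because $\mathscr T\geqslant0$. □

**Lemma 2.2** *Let $f$ be a multilinear function of $r$ independent sign vectors, with values in a Euclidean space. Then $\mathbb E\|f\|^4\leqslant3^r(\mathbb E\|f\|^2)^2$.*

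*Proof* For $r=1$, expansion gives $\mathbb E\|\sum_i\xi_iu_i\|^4\leqslant3(\sum_i\|u_i\|^2)^2$. In general, apply this to one sign vector with the others fixed. Then apply the induction hypothesis to the concatenation of the $u_i$. □

Lemma 2.2 is standard in norm estimation with rank-one vectors; see [6]. We use it to sample in proportion to squared entries, a task known in streaming as $\ell_2$-sampling [14].

**Lemma 2.3** *Let the leaves of a finite tree of depth at most $h$ have nonnegative weights, not all zero, and give each node the total weight of its leaves. Suppose that at any node one can generate, with fresh randomness, nonnegative and possibly dependent estimates $\hat\omega_i$ of the weights $\omega_i$ of its children such that*

$$\mathbb E\hat\omega_i=\omega_i,\qquad \mathbb E\hat\omega_i^2\leqslant(1+1/h)\,\omega_i^2 .$$

*Descend from the root, choosing each child with probability proportional to its estimate, or arbitrarily if all estimates vanish. Then each leaf is reached with probability at least one third of its share of the total weight.*

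*Proof* Put $\hat\omega=\sum_i\hat\omega_i$, $\omega=\sum_i\omega_i$, and $0/0=0$. Two applications of the Cauchy–Schwarz inequality give

$$\omega_i^2\leqslant\mathbb E[\hat\omega_i/\hat\omega]\;\mathbb E[\hat\omega_i\hat\omega]\leqslant\mathbb E[\hat\omega_i/\hat\omega]\,(1+1/h)\,\omega_i\omega .$$

So a child of positive weight is chosen with probability at least $(1+1/h)^{-1}\omega_i/\omega$. Multiply along the path and use $(1+1/h)^h<3$. □

We also need two tail estimates. Let $V$ be a linear combination, with coefficients in $[0,1]$, of independent Poisson or Bernoulli variables. Then

$$\operatorname{Var}V\leqslant\mathbb EV,\qquad \mathbb P(V\geqslant u)\leqslant\exp(-u)\quad\text{for }u\geqslant8\,\mathbb EV. \tag{1}$$

The second follows from $\mathbb E\exp(2V)\leqslant\exp(7\,\mathbb EV)$.

A *box* is a product $R=R_1\times\cdots\times R_d$ of index sets. Write $\mathscr T_R$ for the corresponding subtensor and $\mathscr T(R)=\sum_{I\in R}t_I$ for its *mass*. A mass is one value of the multilinear form, and $\|\mathscr T_R\|\leqslant\mathscr T(R)$.

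The *bisection tree* of a box is obtained by repeatedly splitting the first side with more than one element into nearly equal halves. Its depth is at most $D=\sum_j\lceil\log_2n_j\rceil=O(\ell)$. It provides two ways to draw an index.

- **Drawing by mass.** Descend with probabilities proportional to the masses, as is done with cut queries in [16]. This gives $I\in R$ with probability $t_I/\mathscr T(R)$ and costs $O(\ell)$ values.
- **Drawing by squares.** Insert sign vectors supported on the sides of a node $S$ into the multilinear form. The square of the result has mean $\sum_{I\in S}t_I^2$. By Lemma 2.2, averages of $3^dD$ such squares satisfy Lemma 2.3 with $h=D$. This gives $I\in R$ with probability at least $t_I^2/(3\sum_{I'\in R}t_{I'}^2)$ and costs $O(\ell^2)$ values.

A *partial solution* consists of a mode $j$ and nonnegative vectors $x=(x^r)_{r\ne j}$ of norm at most one. Let $v(x)\in\mathbb R^{n_j}$ be the corresponding contraction, so that $\|v(x)\|\leqslant\|\mathscr T\|$. It can be computed from $O(m)$ values. If it is nonzero, normalizing it and the $x^r$ and applying Lemma 2.1 gives a feasible point of value at least $\|v(x)\|$.

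Our first goal is to find a good partial solution in a box with $\|\mathscr T_R\|\geqslant\theta$, using about $\mathscr T(R)/\theta$ draws. Maximizing over the sampled tensor does not work. A fiber with $s$ entries equal to $s^{-1/2}$ has norm $1$, but sampling at unit rate turns it into about $\sqrt s$ ones, with norm about $s^{1/4}$. We therefore classify the entries by the sizes of the coordinates that multiply them, as in the Kahn–Szemerédi argument [9]. For the unbalanced classes we keep few slices and sample these more finely.

Fix $\beta\geqslant2$ and put

$$b=\lceil\log_4(2dm)\rceil,\qquad Z=\{1,2^{-1},\dots,2^{-b}\},\qquad a_0=1,\quad a_{c+1}=\beta a_c^2 .$$

Let $J$ be the least integer with $a_J>2^b$. Since $a_c=\beta^{2^c-1}$,

$$1\leqslant J\leqslant1+\log_2(1+b/\log_2\beta)=O(\ln\ell). \tag{2}$$

Let $\Gamma\geqslant d\ln(m(b+2))$ be a number of order $\ell$, to be fixed later, and put

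$$\sigma=\frac1{2^{d+1}dJ},\qquad\gamma=\frac{\sigma}{2^{10}d},\qquad\Delta=512d(b+1)J\Gamma,\qquad\pi_c=\min\{1,\Delta/a_c^2\}.$$

A *profile* is a partial solution whose entries lie in $Z\cup\{0\}$. For a profile $x$ omitting mode $j$, put $p_I=\prod_{r\ne j}x^r_{i_r}$. For $z\in Z$ and $0\leqslant c<J$, the *class* $(z,c)$ consists of the indices $I\in R$ with

$$\min_{r\ne j}x^r_{i_r}\geqslant z,\qquad a_c\leqslant\max\{1,p_I/z\}<a_{c+1}.$$

For fixed $z$, these classes partition the indices satisfying the first condition. Every factor of $p_I$ is at most one, so

$$x^r_{i_r}\geqslant a_cz\quad(r\ne j)\qquad\text{for every }I\text{ in class }(z,c). \tag{3}$$

In particular, the class is empty if $a_cz>1$. Let $v_k^{z,c}$ be the sum of $t_Ip_I/\theta$ over the indices in class $(z,c)$ with $i_j=k$. Then

$$\sum_cv_k^{z,c}\leqslant v(x)_k/\theta. \tag{4}$$

**Lemma 2.4** *Suppose that $\|\mathscr T_R\|\geqslant\theta$. Then there are a mode $j$, a profile omitting $j$, a set $\Lambda\subset R_j$, and pairs $(z_k,c_k)$ for $k\in\Lambda$, such that*

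$$v_k^{z_k,c_k}\geqslant\sigma z_k\quad(k\in\Lambda),\qquad\sum_{k\in\Lambda}z_k^2\geqslant\frac1{16d}.$$

*Proof* Let nonnegative unit vectors $y^1,\dots,y^d$ attain $\lambda=\|\mathscr T_R\|$. The contraction of $\mathscr T_R$ with all of them but $y^r$ equals $\lambda y^r$. Hence

$$\mu(I)=t_I\,y^1_{i_1}\cdots y^d_{i_d}/\lambda$$

is a probability distribution on $R$ whose $r$th marginal is $((y^r_k)^2)_k$.

The indices with some $y^r_{i_r}<2^{-b}$ have total probability at most $dm4^{-b}\leqslant1/2$. So for some $j$, the set

$$E=\{I\in R:\ y^j_{i_j}=\min_ry^r_{i_r}\geqslant2^{-b}\}$$

has $\mu(E)\geqslant1/(2d)$. Let $E_k=\{I\in E:i_j=k\}$, and let $\Lambda$ consist of the $k$ with $\mu(E_k)>(y^j_k)^2/(4d)$. The other $k$ contribute at most $1/(4d)$ to $\mu(E)$. Therefore

$$\sum_{k\in\Lambda}(y^j_k)^2\geqslant\sum_{k\in\Lambda}\mu(E_k)\geqslant\frac1{4d}.$$

Round all coordinates down to $Z\cup\{0\}$. Let $x^r$ be the rounded $y^r$ for $r\ne j$, and let $z_k$ be the rounded $y^j_k$. For $k\in\Lambda$ we have $z_k>y^j_k/2$, which gives the second assertion.

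Every $I\in E_k$ satisfies $\min_{r\ne j}x^r_{i_r}\geqslant z_k$, and rounding reduces each of its coordinates by at most a factor of two. Thus, for $k\in\Lambda$,

$$\sum_cv_k^{z_k,c}\geqslant2^{1-d}\,\frac{\lambda\,\mu(E_k)}{\theta\,y^j_k}\geqslant\frac{2^{1-d}z_k}{4d}=J\sigma z_k .$$

Choose $c_k$ to give the largest term. □

**Algorithm 2.1** **Step 0** Input a box $R$ and a number $\theta$ with $0<\theta\leqslant\mathscr T(R)$.

**Step 1** Do the following independently for each mode $j$ and each $0\leqslant c<J$. Keep each $k\in R_j$ independently with probability $\pi_c$. For the $I\in R$ with $i_j$ kept, generate independent Poisson variables $X_I^{j,c}$ with means $4\Delta a_{c+1}t_I/(\sigma\theta)$. This is done by drawing a Poisson number of indices by mass from the kept box. Put $X_I^{j,c}=0$ for the other $I$.

**Step 2** For each profile $x$, omitting mode $j$, compute

$$V_k^{z,c}=\sum_{I\text{ in class }(z,c),\ i_j=k}\frac{p_I}{a_{c+1}z}X_I^{j,c},\qquad U(x)=\sum_{z,c}\frac{z^2}{\pi_c}\,\#\{k:V_k^{z,c}\geqslant2\Delta\}.$$

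Return a profile with $U(x)\geqslant1/(64d)$, if there is one.

Step 2 is an exhaustive search and uses no evaluations.

**Lemma 2.5** *Algorithm 2.1 has the following properties.*

(i) *It uses $O(\beta\ell^5J^4\,\mathscr T(R)/\theta)$ values in expectation.*

(ii) *If $\|\mathscr T_R\|\geqslant\theta$, it returns a profile with probability at least $1/(144d)$.*

(iii) *On every input, it returns a profile with $\|v(x)\|<\gamma\theta$ with probability at most $2d(b+1)J\exp(-\Gamma)$.*

*Proof* (i) We have $\pi_ca_{c+1}\leqslant\beta\Delta$. So each of the $dJ$ pairs $(j,c)$ requires at most $4\beta\Delta^2\mathscr T(R)/(\sigma\theta)$ draws in expectation. Now use $\Delta=O(\ell^2J)$, $1/\sigma=O(J)$, and the cost $O(\ell)$ of a draw.

For the other two parts, call $k$ *marked* for $(z,c)$ if $V_k^{z,c}\geqslant2\Delta$. A marked index must have been kept. Given that $k$ is kept, (1) applies to $V_k^{z,c}$, and its mean is

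$$4\Delta\,v_k^{z,c}/(\sigma z). \tag{5}$$

For a fixed profile, marks at different $k$ are independent.

(ii) Take the profile from Lemma 2.4. By (1), (5), and Chebyshev's inequality, each $k\in\Lambda$ is marked for $(z_k,c_k)$ with probability at least $\pi_{c_k}/2$. Let $U'\leqslant U(x)$ be the sum of $z_k^2/\pi_{c_k}$ over the $k\in\Lambda$ so marked. Then $\mathbb EU'\geqslant1/(32d)$.

The classes involved are nonempty, so $z_k^2/\pi_{c_k}\leqslant(a_{c_k}z_k)^2\leqslant1$. Hence $\operatorname{Var}U'\leqslant\mathbb EU'$. The Paley–Zygmund inequality gives

$$\mathbb P\Big(U'\geqslant\frac1{64d}\Big)\geqslant\frac{\mathbb EU'}{4(1+\mathbb EU')}\geqslant\frac1{144d}.$$

(iii) Fix $j,z,c$ with $s:=(a_cz)^{-2}\geqslant1$. By (3), the numbers $v_k^{z,c}$ and $V_k^{z,c}$ are unchanged if the entries of $x$ below $a_cz$ are replaced by zero. At most $s$ entries of each vector remain. So there are at most $(m(b+2))^{ds}\leqslant\exp(\Gamma s)$ truncated profiles. Fix one of them, and put

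$$H^{z,c}=\{k:v_k^{z,c}\geqslant\sigma z/16\},\qquad\eta=2\Gamma/\Delta .$$

First consider the marks inside $H^{z,c}$. If $\pi_c<1$, then by (1), except with probability $\exp(-2\Gamma s)$, at most $8\pi_c|H^{z,c}|+2\Gamma s$ members of $H^{z,c}$ are kept. Their marks contribute at most $8z^2|H^{z,c}|+\eta$ to $U(x)$. If $\pi_c=1$, this bound always holds.

Next, by (1) and (5), each $k\notin H^{z,c}$ is marked with probability at most $\exp(-2\Delta)$. Since $\Delta\geqslant\ln m$, the probability of at least $\eta s$ such marks is at most

$$\big(m\exp(-2\Delta)\big)^{\lceil\eta s\rceil}\leqslant\exp(-\Delta\eta s)=\exp(-2\Gamma s).$$

Otherwise these marks contribute at most $\eta sz^2/\pi_c\leqslant\eta$.

Take a union bound over the truncated profiles and over $j,z,c$. Except with the probability stated in (iii), every profile satisfies

$$U(x)\leqslant8\sum_{z,c}z^2|H^{z,c}|+2\eta(b+1)J=8\sum_{z,c}z^2|H^{z,c}|+\frac1{128d}.$$

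A returned profile then has $\sum_{z,c}z^2|H^{z,c}|\geqslant2^{-10}/d$.

Put $u_k=16v(x)_k/(\sigma\theta)$. By (4), the number of $c$ with $k\in H^{z,c}$ is at most $u_k/z$, and so it is zero when $z>u_k$. Consequently,

$$\frac{2^{-10}}d\leqslant\sum_k\ \sum_{z\in Z,\,z\leqslant u_k}zu_k\leqslant2\sum_ku_k^2=\frac{2^9\|v(x)\|^2}{\sigma^2\theta^2}.$$

This implies $\|v(x)\|\geqslant\gamma\theta$. □

For weaker bounds we apply Algorithm 2.1 only to a few boxes. The next lemma is the source of the quadratic dependence on $C$.

**Lemma 2.6** *Suppose that $\|\mathscr T\|\geqslant\alpha\theta$, where $\alpha\geqslant1$ and $\theta>0$. Then at least one of the following holds:*

(a) $\sum_{I:\,t_I\geqslant\theta}t_I^2\geqslant\alpha^2\theta^2/2$;

(b) *the bisection tree of the full index set has at least $\alpha^2/4$ nodes $R$ with $\|\mathscr T_R\|\geqslant\theta$.*

*Proof* Call a node $R$ *large* if $\|\mathscr T_R\|\geqslant\theta$, and let $h$ be the number of large nodes. The root is large. If $R$ has children $R'$ and $R''$, the Cauchy–Schwarz inequality in the split mode gives

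$$\|\mathscr T_R\|^2\leqslant\|\mathscr T_{R'}\|^2+\|\mathscr T_{R''}\|^2 .$$

Starting from the root, replace each large internal node by its children until none remains. We end with some large leaves and at most $2h$ nodes that are not large. Hence $\alpha^2\theta^2\leqslant\sum_{t_I\geqslant\theta}t_I^2+2h\theta^2$. □

**Algorithm 2.2** **Step 0** Input $\beta\geqslant2$ and $C\in[K^{-1/2},\gamma/2]$, and put $\alpha=\gamma/(2C)$. Compute the total mass $M$. If $M=0$, output $0$ and any feasible point. Otherwise record the partial solution $(e/\sqrt{n_r})_{r<d}$ with threshold $M/K$.

**Step 1** For each $\theta=2^iM/K$, $0\leqslant i\leqslant\log_2K$, perform $\lceil1200d(D+1)K/\alpha^2\rceil$ independent trials. Each trial has two parts.

(a) Draw an index $I$ by squares. If $t_I\geqslant\theta$, record $(e_{i_r})_{r<d}$ with threshold $\theta$.

(b) Draw an index by mass. For each node $R$ on its path with $\mathscr T(R)\geqslant\theta$, run Algorithm 2.1 on $(R,\theta)$ with probability $\theta/\mathscr T(R)$. Record any returned profile with threshold $\theta$.

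**Step 2** Take a record with the largest threshold $\theta^*$, and output $\gamma\theta^*$. If a solution is wanted, complete the recorded partial solution to a feasible point.

We can now prove the main result.

**Theorem 2.1** *There is a constant $\kappa_d>0$ such that, in each of the following cases, Algorithm 2.2 finds a $C$-bound value for* (P1) *or* (P2) *with probability at least $2/3$ within the stated number of function values.*

(i) *For $K^{-1/2}\leqslant C\leqslant\kappa_d/\ln\ell$ and $\beta=2$, the number is $O(C^2K\ell^9)$.*

(ii) *For $0<\delta\leqslant1$, $K^{-1/2}\leqslant C\leqslant\kappa_d/\ln(2/\delta)$, and $\beta=2m^\delta$, the number is $O(C^2Km^\delta\ell^9)$.*

*With $O(m)$ further values it finds a $C$-bound solution.*

*Proof* By (2), $J=O(\ln\ell)$ in both cases, and $J=O(\ln(2/\delta))$ in case (ii). So $C\leqslant\gamma/2$ if $\kappa_d$ is small enough. It follows that $1\leqslant\alpha\leqslant\sqrt K$.

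The number of calls to Algorithm 2.1 is $O(K\ell^3)$, independently of $\Gamma$. Fix $\Gamma$ to be a sufficiently large multiple of $\ell$. By Lemma 2.5 (iii), with probability at least $0.95$, every returned profile has $\|v(x)\|\geqslant\gamma\theta$. The other records always have $\|v(x)\|\geqslant\theta$. On this event, $\gamma\theta^*\leqslant\|\mathscr T\|$, and the completed point has value at least $\gamma\theta^*$.

We next show that $\theta^*\geqslant\|\mathscr T\|/(2\alpha)$, except with probability $\exp(-2)$. This inequality says that $\gamma\theta^*\geqslant C\|\mathscr T\|$.

If $\|\mathscr T\|<\alpha M/K$, the initial record suffices. Otherwise, since $\|\mathscr T\|\leqslant M$, one threshold in Step 1 satisfies

$$\frac{\|\mathscr T\|}{2\alpha}<\theta\leqslant\frac{\|\mathscr T\|}\alpha,\qquad M\leqslant K\theta .$$

Apply Lemma 2.6 to it.

In case (a), the entries below $\theta$ have squares summing to at most $\theta M\leqslant K\theta^2$. So part (a) of a trial makes a record with probability at least

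$$\frac13\cdot\frac{\alpha^2/2}{\alpha^2/2+K}\geqslant\frac{\alpha^2}{9K}.$$

In case (b), some level of the tree contains at least $\alpha^2/(4(D+1))$ large nodes. Each has mass at least $\theta$. A trial therefore runs Algorithm 2.1 on it with probability

$$\frac{\mathscr T(R)}M\cdot\frac\theta{\mathscr T(R)}\geqslant\frac1K .$$

For nodes on one level these events are disjoint. By Lemma 2.5 (ii), a trial makes a record with probability at least $\alpha^2/(576d(D+1)K)$. In either case, all trials at this threshold fail with probability at most $\exp(-2)$.

It remains to count values. The probability $\theta/\mathscr T(R)$ cancels the factor $\mathscr T(R)/\theta$ in Lemma 2.5 (i). So a trial uses $O(\beta\ell^6J^4)$ values in expectation. There are $O(\ell^2K/\alpha^2)$ trials, and $\alpha^{-2}=O(J^2C^2)$. The expected total is

$$O(\beta\ell^8J^6C^2K)=O(\beta\ell^9C^2K).$$

Stop the algorithm at ten times this bound. The total failure probability is at most $0.05+\exp(-2)+0.1<1/3$. □

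The next theorem shows that case (i) is optimal up to logarithmic factors. We embed the problem of finding the largest coordinate of a vector, and then use a standard argument from adaptive sensing [2].

**Theorem 2.2** *Consider* (P1) *with $n\geqslant d$, or* (P2). *Suppose that an algorithm finds a $C$-bound value on every instance, with probability at least $2/3$, from at most $q$ adaptively chosen linear functionals of the coefficients. Then $q=\Omega(C^2K/\ell)$. If the algorithm is deterministic, then $q+1=\Omega(CK)$.*

Function values are such functionals. The theorem also applies to solutions, because one more evaluation turns a $C$-bound solution into a $C$-bound value.

*Proof* We first construct $h=\Theta(K)$ monomials $\phi_1,\dots,\phi_h$ and a number $\nu>0$ with two properties: $\sum_i|\phi_i|\leqslant\nu$ on the feasible set, and each $\phi_i$ equals $\nu$ at some nonnegative feasible point.

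For (P2), take the monomials $x_i^2y_k^2$ and $\nu=1$. For (P1), let $r=\lfloor\sqrt{n/d}\rfloor$ and arrange $dr^2$ of the variables into $r\times r$ matrices $X_1,\dots,X_d$. Take the $r^d$ monomials of $\operatorname{tr}(X_1\cdots X_d)$ and $\nu=d^{-d/2}$. Each monomial is a product of $d$ distinct variables, so its maximum is $\nu$. With entrywise absolute values,

$$\sum_i|\phi_i|=\operatorname{tr}(|X_1|\cdots|X_d|)\leqslant\prod_j\|X_j\|_F\leqslant\nu .$$

Thus, for $w\geqslant0$, the instance $\sum_iw_i\phi_i$ has optimal value $\nu\|w\|_\infty$. The algorithm sees only linear functionals of $w$.

Suppose first that the algorithm is deterministic, and run it on $w=e$. The vectors $w\geqslant0$ with $e^{\mathrm T}w=h$ that give the same answers form a nonempty polytope. A vertex of it has at most $q+1$ nonzero coordinates, so one coordinate is at least $h/(q+1)$. The same output must be correct for $e$ and for this vertex. Hence $Ch/(q+1)\leqslant1$.

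For a randomized algorithm, let $\xi$ be a standard Gaussian vector, and put

$$a=\sqrt{2\ln(40h)},\qquad w^0=ae+\xi,\qquad w^i=w^0+(3a/C)e_i\quad(1\leqslant i\leqslant h).$$

On inputs with negative coordinates, stop the algorithm after at most $q$ queries with an arbitrary output. Let $\mathbb P_i$ be the joint law of its random choices and the answers on input $w^i$.

With probability at least $19/20$ we have $\|\xi\|_\infty\leqslant a$. In that case all the $w^i$ are nonnegative, $\|w^0\|_\infty\leqslant2a$, and $C\|w^i\|_\infty\geqslant3a$ for $i\geqslant1$. So the output exceeds $2a\nu$ with probability at most $11/30$ under $\mathbb P_0$, and at least $19/30$ under each other $\mathbb P_i$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\geqslant1/8$.

Orthonormalize the functionals as they arrive, replacing dependent ones by zero, to obtain $u^1,\dots,u^q$. Given the random choices and the earlier answers, the answer to a nonzero $u^t$ is Gaussian with variance one. Its means under $\mathbb P_0$ and $\mathbb P_i$ differ by $(3a/C)u^t_i$. By the chain rule,

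$$\frac h8\leqslant\sum_{i=1}^h\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\frac{9a^2}{2C^2}\,\mathbb E_0\sum_t\|u^t\|^2\leqslant\frac{9a^2q}{2C^2}.$$

Therefore $q\geqslant C^2h/(72\ln(40h))$. □

## 3 Efficient algorithms for (P1) and (P2) from gradients

We now obtain the bound $(1-\varepsilon)N^{-1/4}$ in polynomial time from few gradients. For $P=(i_1,\dots,i_{d-2})$, let $T_P$ be the $m\times m$ slice of $\mathscr T$ with these first indices. In both problems, $T_P$ is symmetric and nonnegative. Write

$$T[u^1,\dots,u^{d-2}]=\sum_Pu^1_{i_1}\cdots u^{d-2}_{i_{d-2}}T_P .$$

Applying this matrix to a vector is one contraction.

As in [17], our candidates use coordinate vectors and the vector of ones in the first $d-2$ modes. Instead of trying all coordinate vectors, we sample a product of slices. For a *word* $w=(P_1,\dots,P_L)$, put

$$f(w)=e^{\mathrm T}T_{P_1}\cdots T_{P_L}e,\qquad S_1=\sum_wf(w),\qquad S_2=\sum_wf(w)^2 ,$$

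where the sums run over all words of length $L$. Sums of this kind are used to bound joint spectral radii [5].

**Lemma 3.1** $S_2\geqslant\|\mathscr T\|^{2L}$.

*Proof* By Lemma 2.1, there are nonnegative unit vectors $u^1,\dots,u^{d-2},y$ such that $H=T[u^1,\dots,u^{d-2}]$ satisfies $y^{\mathrm T}Hy=\|\mathscr T\|$. Since $\|H\|\leqslant\|\mathscr T\|$, we have $Hy=\|\mathscr T\|y$. Since $e\geqslant y$ and $H\geqslant0$, it follows that $e^{\mathrm T}H^Le\geqslant\|\mathscr T\|^L$.

Expanding $H^L$ gives $e^{\mathrm T}H^Le=\sum_wc_wf(w)$ with $\sum_wc_w^2=1$. Apply the Cauchy–Schwarz inequality. □

A direct use of Lemma 2.2 to estimate $S_2$ would require exponentially many samples in $L$. We avoid this by averaging after every multiplication, an idea also used in the tensor sketches of [1].

**Lemma 3.2** *Let $\mathscr T\ne0$. With $O(L^4)$ contractions and $O(L^6m)$ other operations, one can draw a word so that each $w$ has probability at least $f(w)^2/(3S_2)$.*

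*Proof* Choose the $h=(d-2)L$ indices of the word in order. This defines a tree of depth $h$ with leaf weights $f(w)^2$. We construct the estimates required by Lemma 2.3.

Consider a node at which $P_1,\dots,P_{t-1}$ and the first indices $i_1,\dots,i_{j-1}$ of $P_t$ are fixed. Put

$$v=T_{P_{t-1}}\cdots T_{P_1}e,\qquad\Phi(W)=\sum_PT_PWT_P,\qquad W_i=\sum_{P\text{ beginning with }(i_1,\dots,i_{j-1},i)}T_Pvv^{\mathrm T}T_P .$$

The map $\Phi$ is self-adjoint for the trace inner product and preserves positive semidefiniteness. Child $i$ has weight $\omega_i=\langle W_i,\Phi^{L-t}(ee^{\mathrm T})\rangle$.

Let $p=2\cdot3^{d-1}Lh$ and start with $u_1=\cdots=u_p=e$. To *mix* these vectors means to form $\tilde u_r=p^{-1/2}\sum_s\xi_{rs}u_s$, $1\leqslant r\leqslant p$, with fresh independent signs $\xi_{rs}$. In one *round*, we mix and then replace each $u_r$ by $T[\zeta^1_r,\dots,\zeta^{d-2}_r]\tilde u_r$, with fresh sign vectors $\zeta$. Perform $L-t$ rounds, mix once more, and put, again with fresh sign vectors,

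$$\hat\omega_i=\frac1p\sum_{r=1}^p\Big(v^{\mathrm T}\,T[e_{i_1},\dots,e_{i_{j-1}},e_i,\zeta_r^{j+1},\dots,\zeta_r^{d-2}]\,\tilde u_r\Big)^2 .$$

For each $r$, one contraction with mode $j$ left free gives the terms for all $i$.

Let $\Sigma$ and $\Sigma'$ be the matrix $p^{-1}\sum_ru_ru_r^{\mathrm T}$ before and after a round, and let $W\succeq0$ be fixed. Given the past, $\langle W,\Sigma'\rangle$ is an average of $p$ independent terms, each with mean $\langle\Phi(W),\Sigma\rangle$. Each term is the squared norm of a multilinear function of $d-1$ sign vectors. Lemma 2.2 gives

$$\mathbb E\big[\langle W,\Sigma'\rangle^2\mid\text{past}\big]\leqslant(1+3^{d-1}/p)\,\langle\Phi(W),\Sigma\rangle^2 .$$

In the same way, $\hat\omega_i$ has conditional mean $\langle W_i,\Sigma\rangle$ for the final $\Sigma$. Its conditional second moment is at most $1+3^{d-1}/p$ times the square of this mean. Working backwards through the at most $L$ stages, we obtain

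$$\mathbb E\hat\omega_i=\omega_i,\qquad\mathbb E\hat\omega_i^2\leqslant(1+3^{d-1}/p)^L\omega_i^2\leqslant(1+1/h)\,\omega_i^2 .$$

The descent uses $O(hLp)$ contractions. The mixing takes $O(hLp^2m)$ operations. □

**Algorithm 3.1** **Step 0** Input $\varepsilon\in(0,1)$, and put $L=\lceil\varepsilon^{-1}\ln(2m)\rceil$.

**Step 1** Starting from $e$, multiply $L$ times by $T[e/\sqrt n,\dots,e/\sqrt n]$. If the first product is zero, then $\mathscr T=0$; output any feasible point.

**Step 2** Draw seven independent words by Lemma 3.2. For each word, start from $e$ and multiply successively by $T_{P_1},\dots,T_{P_L}$.

**Step 3** Among these $8L$ multiplications $v'=T[u^1,\dots,u^{d-2}]v$, select one with $v\ne0$ and with the largest ratio $\|v'\|/\|v\|$. Apply Lemma 2.1 to $u^1,\dots,u^{d-2},v/\|v\|,v'/\|v'\|$, and output the resulting point.

**Theorem 3.1** *Algorithm 3.1 uses $O(\varepsilon^{-4}\ell^4)$ gradients and $O(\varepsilon^{-6}\ell^6m)$ other operations. With probability at least $2/3$, it produces a $(1-\varepsilon)n^{-(d-2)/4}$-bound solution for* (P1), *or a $(1-\varepsilon)n^{-1/2}$-bound solution for* (P2).

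*If Step 2 is omitted, the algorithm is deterministic and uses $O(\varepsilon^{-1}\ell)$ gradients. The bounds are then $(1-\varepsilon)n^{-(d-2)/2}$ and $(1-\varepsilon)n^{-1}$, respectively.*

*Proof* Assume that $\mathscr T\ne0$, and let $\rho$ be the ratio selected in Step 3. It is the value of the multilinear form at the selected unit vectors, so the output has value at least $\rho$.

No multiplication increases a norm by more than the factor $\rho$, and $\|e\|^2=m$. The matrix in Step 1 is $N^{-1/2}\sum_PT_P$. Hence

$$S_1\leqslant mN^{L/2}\rho^L,\qquad f(w)\leqslant m\rho^L\quad\text{for each drawn word }w .$$

The words with $f(w)<S_2/(2S_1)$ contribute at most $S_2/2$ to $S_2$. By Lemma 3.2, a drawn word therefore satisfies $f(w)\geqslant S_2/(2S_1)$ with probability at least $1/6$. One of the seven does so with probability at least $1-(5/6)^7>2/3$. For that word, Lemma 3.1 gives

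$$\|\mathscr T\|^{2L}\leqslant S_2\leqslant2S_1f(w)\leqslant2m^2N^{L/2}\rho^{2L}.$$

Thus $\rho\geqslant(2m)^{-1/L}N^{-1/4}\|\mathscr T\|\geqslant(1-\varepsilon)N^{-1/4}\|\mathscr T\|$.

Without Step 2, use $\|\mathscr T\|^L\leqslant\sqrt{S_2}\leqslant S_1\leqslant mN^{L/2}\rho^L$. This gives $\rho\geqslant(1-\varepsilon)N^{-1/2}\|\mathscr T\|$. The operation counts follow from Lemma 3.2. □

For example, let $F(x)=\sum_r(u_r^{\mathrm T}x)^d$ with $u_r\geqslant0$. For fixed $d$ and $\varepsilon$, the number of arithmetic operations is then nearly linear in $n$ plus the number of nonzero coordinates of the $u_r$.

Both exponents in Theorem 3.1 are optimal.

**Theorem 3.2** *Consider* (P1) *with $n\geqslant d$, or* (P2). *Suppose that an algorithm finds a $C$-bound value or solution on every instance, with probability at least $2/3$, from at most $Q\geqslant1$ gradients. Then*

$$C=O\big(\sqrt{Q\ell}\;n^{-(d-2)/4}\big).$$

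*If the algorithm is deterministic, then $C=O(Q\,n^{-(d-2)/2})$.*

*Proof* A gradient consists of at most $2m$ linear functionals of the coefficients. Apply Theorem 2.2 with $q=2mQ+1$ and $K=mn^{(d-2)/2}$. □

Three questions remain open for (P1). We do not know whether $n^{d/2+o(1)}$ values suffice for a bound close to one. We do not know whether the counts in Theorem 2.1 can be attained in polynomial time when $C$ is polynomially larger than $n^{-(d-2)/4}$. In that same range, we do not know whether the lower bound of about $C^2n^{(d-2)/2}$ gradients is tight.

## References

1. Ahle T D, Kapralov M, Knudsen J B T, Pagh R, Velingker A, Woodruff D P, Zandieh A. Oblivious sketching of high-degree polynomial kernels. In: Proceedings of SODA, 2020
2. Arias-Castro E, Candès E J, Davenport M A. On the fundamental limits of adaptive sensing. IEEE Trans Inform Theory, 2013, 59: 472–481
3. Barak B, Kelner J, Steurer D. Rounding sum-of-squares relaxations. In: Proceedings of STOC, 2014. arXiv:1312.6652
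4. Bhattiprolu V, Ghosh M, Guruswami V, Lee E, Tulsiani M. Weak decoupling, polynomial folds, and approximate optimization over the sphere. In: Proceedings of FOCS, 2017. arXiv:1611.05998
5. Blondel V D, Nesterov Y. Computationally efficient approximations of the joint spectral radius. SIAM J Matrix Anal Appl, 2005, 27: 256–272
6. Bujanović Z, Kressner D. Norm and trace estimation with random rank-one vectors. SIAM J Matrix Anal Appl, 2021, 42: 202–223
7. Cao S, He S, Li Z, Wang Z. Extreme ratio between spectral and Frobenius norms of nonnegative tensors. arXiv:2206.07879
8. Carlen E, Lieb E H, Loss M. An inequality of Hadamard type for permanents. Methods Appl Anal, 2006, 13: 1–18
9. Friedman J, Kahn J, Szemerédi E. On the second eigenvalue in random regular graphs. In: Proceedings of STOC, 1989
10. He S, Li Z, Zhang S. Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. Math Program, 2010, 125: 353–383
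11. Huang B, Huang K, Kakade S M, Lee J D, Lei Q, Wang R, Yang J. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518
12. Lucca K, Pesenti L. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308
13. Meyer R A, Swartworth W, Woodruff D P. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029
14. Monemizadeh M, Woodruff D P. 1-pass relative-error $L_p$-sampling with applications. In: Proceedings of SODA, 2010
15. Nguyen N H, Drineas P, Tran T D. Tensor sparsification via a bound on the spectral norm of random tensors. arXiv:1005.4732
16. Rubinstein A, Schramm T, Weinberg S M. Computing exact minimum cuts without knowing the graph. In: Proceedings of ITCS, 2018
17. Zhang X, Zhou G, Caccetta L, Alqahtani M. Approximation algorithms for nonnegative polynomial optimization problems over unit spheres. Front Math China, 2017, 12: 1409–1426
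18. Zhou G, Caccetta L, Teo K L, Wu S-Y. Nonnegative polynomial optimization over unit spheres and convex programming relaxations. SIAM J Optim, 2012, 22: 987–1008
19. Optimal observation time and query complexity for spherical tensor PCA. Preprint, arXiv:2612.43030
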